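# The Arbitrarily Varying Degraded Relay Channel with an Ordered First Hop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a relay channel in which a jammer acts on the first hop, from the sender to the relay, as well as on the rest of the channel. We determine the random code capacity and the compound capacity when the channel is degraded on average and its possible first hops are ordered by degradation. The capacity can be almost twice the partial decode-forward bound, and it can be strictly below the cutset bound. It is achieved by a layered code in which the relay selects its own decoding delay. An example shows that the formula can fail without the ordering. We also treat Gaussian networks with any number of relays, whose gains vary arbitrarily in a finite set and are observed by every node but the sender. There the states need not be ordered, and the random code capacity of a degraded network equals its capacity under the worst memoryless state.

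## I. Introduction

The relay channel is due to van der Meulen [1]. Cover and El Gamal [2] proved that, when it is degraded, its capacity is
$$\max_{p(x,x_1)}\min\{I(X,X_1;Y),\ I(X;Y_1|X_1)\}.$$
The two terms compete. Correlation between the sender's input $X$ and the relay's input $X_1$ helps the destination, but leaves less room for new information on the first hop. The best correlation therefore depends on the channel.

In an arbitrarily varying channel [3]–[5], a jammer chooses the channel at every instant. Pereg and Steinberg [6] introduced the arbitrarily varying relay channel (AVRC), and gave a partial decode-forward bound and a cutset bound on its random code capacity. For degraded channels, they showed that the bounds meet if the first hop does not depend on the state. Once the jammer reaches the first hop, the bounds can separate. The lower bound uses one correlation for all states, while the upper bound lets the sender tune the correlation to a state that it cannot observe.

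The same difficulty appears for compound and fading relay channels. Bounds for two states were given by Simeone, Gündüz and Shamai [7] and by Behboodi and Piantanida [8]. Known adaptive schemes let the relay choose between decoding and compression [9], or listen until it can decode [10]. In [11], a correlation coefficient is optimized against the fading statistics. It is noted in [9] that a sender without channel knowledge cannot, in general, use multilevel decode-forward schemes.

In this work, we show that the relay can choose the correlation on its own. The sender superimposes layers that carry messages of increasing age. A relay that decodes with a shorter delay knows more layers in advance, and can correlate more strongly with the sender. We also prove a converse that accounts for the cost of this flexibility: a strong relay can predict whatever a weaker relay could, so it receives no new information from the layers meant for weaker relays.

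The two bounds coincide when the channel is degraded on average and the first hop is ordered (Definitions 1 and 2). This covers first hops with a jammed erasure probability or a jammed crossover probability, followed by any second hop. Without the ordering, we determine the random code capacity of a class of symmetric binary-input channels, and of degraded Gaussian networks whose relays and destination observe the gains. The general unordered case remains open.

Several ingredients are borrowed. The codebook and the sliding-window decoder are those of Xie and Kumar [12] and Kramer, Gastpar and Gupta [13] for several relays. We use their levels as alternative roles for one relay. Attaching a copy of the relay to each state appears in [8], and our converse couples these copies as in a degraded broadcast channel. To pass from memoryless to arbitrary states, we use a random time scale, an idea from adversarial prediction [14], [15].

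## II. Definitions

### A. Notation

Alphabets are finite, except in Section III-C, and logarithms are to base 2. We write $\mathcal P(\mathcal S)$ for the set of pmfs on $\mathcal S$, $[i:j]=\{i,\dots,j\}$, and $u^k=(u_1,\dots,u_k)$, with $u^0$ empty. Bold letters denote blocks of length $n$.

### B. Channel Description

A state-dependent memoryless relay channel is a conditional pmf $W(y,y_1|x,x_1,s)$. The sender transmits $x$, the relay transmits $x_1$ and receives $y_1$, and the destination receives $y$. For $q\in\mathcal P(\mathcal S)$, let
$$W_q(y,y_1|x,x_1)=\sum_s q(s)W(y,y_1|x,x_1,s),\qquad V_q(y_1|x,x_1)=\sum_y W_q(y,y_1|x,x_1).$$
We call $V_q$ the *first hop*.

In the AVRC $\mathcal L$, the state sequence is arbitrary. In the compound channel $\mathcal L^{\mathcal Q}$, it is i.i.d. according to an unknown member of a nonempty compact set $\mathcal Q\subseteq\mathcal P(\mathcal S)$. Put
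$$\mathcal V=\{V_q:q\in\mathcal Q\},\qquad \mathcal Q(V)=\{q\in\mathcal Q:V_q=V\}.$$
The relay cannot distinguish between members of $\mathcal Q(V)$. The next two definitions apply to the AVRC with $\mathcal Q=\mathcal P(\mathcal S)$.

**Definition 1.** The channel is *degraded on average* if, for every $V\in\mathcal V$, some $q\in\mathcal Q(V)$ admits a factorization $W_q(y,y_1|x,x_1)=V(y_1|x,x_1)\,p(y|y_1,x_1)$.

The main instance is the AVRC with $\mathcal S=\mathcal S_1\times\mathcal S_2$ and
$$W(y,y_1|x,x_1,s)=W_1(y_1|x,x_1,s_1)\,W_2(y|y_1,x_1,s_2).\tag{1}$$
Here the jammer may correlate the two states, and product distributions supply the required $q$. Every finite compound family of degraded relay channels is another instance. In [6], a channel is called degraded if it is degraded for each fixed $s$. That property need not survive averaging, and does not imply Definition 1.

**Definition 2.** Write $V\preceq V'$ if there is a conditional pmf $\Lambda$ such that
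$$V(y_1|x,x_1)=\sum_{y_1'}\Lambda(y_1|y_1',x_1,x_1')\,V'(y_1'|x,x_1')\quad\text{for all }x,x_1,x_1',y_1.$$
A *chain* is a sequence $V_1\preceq\dots\preceq V_K$ of distinct members of $\mathcal V$, with $K\ge1$. The first hop is *ordered* if every two distinct members of $\mathcal V$ are comparable.

The relation is transitive, so in the ordered case every nonempty finite subset of $\mathcal V$ can be arranged in a chain. When the first hop does not depend on $x_1$, the relation is ordinary stochastic degradation. Thus a binary symmetric channel with a state-dependent crossover probability is ordered. So is any fixed channel from $X$ followed by erasures of state-dependent probability.

### C. Coding

A code of length $n$ and rate $R$ consists of an encoder $x^n=f(m)$, $m\in[1:2^{nR}]$, relay functions $x_{1,i}=f_{1,i}(y_1^{i-1})$, and a decoder $g(y^n)$. The message is uniform. A random code is a code selected by a variable $\Gamma$ shared by the three terminals. The jammer sees neither the message, nor $\Gamma$, nor the channel inputs and outputs.

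A rate is achievable if the error probability tends to zero, uniformly over $s^n$ for the AVRC and uniformly over $q\in\mathcal Q$ for the compound channel. We denote the deterministic code capacity by $\mathbb C$ and the random code capacity by $\mathbb C^\star$.

The partial decode-forward and cutset bounds of [6] are
$$\mathsf R_{DF}(\mathcal Q)=\max_{p(u,x,x_1)}\Big[\min\big\{\min_q I_q(U,X_1;Y),\ \min_q I_q(U;Y_1|X_1)\big\}+\min_q I_q(X;Y|X_1,U)\Big],$$
$$\mathsf R_{CS}(\mathcal Q)=\min_q\max_{p(x,x_1)}\min\{I_q(X,X_1;Y),\ I_q(X;Y,Y_1|X_1)\},$$
where $q$ ranges over $\mathcal Q$. A star on a rate expression indicates that $\mathcal Q=\mathcal P(\mathcal S)$.

## III. Main Results

### A. The Compound Relay Channel

A *ladder* with $K$ rungs is a pmf $p(u_1,\dots,u_K,x)$ on $\mathcal X_1^K\times\mathcal X$. A relay on rung $k$ knows $U^k$ and transmits $U_k$. Under the distribution $p(u^K,x)W_q(y,y_1|x,u_k)$, define
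$$F_k(p,q)=\min\{I(X,U_k;Y),\ I(X;Y_1|U^k)\},$$
$$\bar F_k(p,q)=\min\{I(X,U_k;Y),\ I(X;Y,Y_1|U^k)\}.$$
The *ladder lower bound* is
$$\mathsf R_{L}(\mathcal Q)=\sup_{K\ge1}\mathsf R_K(\mathcal Q),\qquad \mathsf R_K(\mathcal Q)=\sup_{p(u^K,x)}\ \inf_{V\in\mathcal V}\ \max_{k\in[1:K]}\ \min_{q\in\mathcal Q(V)}F_k(p,q).\tag{2}$$
The *chain upper bound* is
$$\mathsf R_{CH}(\mathcal Q)=\inf_{V_1\preceq\dots\preceq V_K}\ \max_{p(u^K,x)}\ \min_{k\in[1:K]}\ \min_{q\in\mathcal Q(V_k)}\bar F_k(p,q),\tag{3}$$
where the infimum is over chains of every length. Chains of length one show that $\mathsf R_{CH}\le\mathsf R_{CS}$.

**Lemma 1.** Every compound relay channel satisfies
$$\mathsf R_L(\mathcal Q)\le\mathbb C(\mathcal L^{\mathcal Q})\le\mathbb C^\star(\mathcal L^{\mathcal Q})\le\mathsf R_{CH}(\mathcal Q).$$

Lemma 1 is proved in Appendix A.

**Theorem 2.** If $\mathcal L^{\mathcal Q}$ is degraded on average and its first hop is ordered, then
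$$\mathbb C(\mathcal L^{\mathcal Q})=\mathsf R_L(\mathcal Q)=\mathsf R_{CH}(\mathcal Q).$$
If, in addition, $\mathcal V=\{V_1\preceq\dots\preceq V_K\}$ is finite, then
$$\mathbb C(\mathcal L^{\mathcal Q})=\max_{p(u^K,x)}\ \min_{k\in[1:K]}\ \min_{q\in\mathcal Q(V_k)}\ \min\{I_q(X,U_k;Y),\ I_q(X;Y_1|U_1,\dots,U_k)\},\tag{4}$$
where the $k$th term is evaluated with $X_1=U_k$.

Theorem 2 is proved in Appendix B. Formula (4) is a concave maximization, and each $U_k$ takes values in the relay's input alphabet. The case $K=1$ recovers [6, Corollary 2, part 2]. For infinite $\mathcal V$, finite ladders approach the capacity from below, and finite chains approach it from above.

### B. The AVRC

#### 1) Random Code Capacity

**Theorem 3.** Every AVRC satisfies $\mathsf R_L^\star\le\mathbb C^\star(\mathcal L)\le\mathsf R^\star_{CH}$. If the AVRC is degraded on average and its first hop is ordered, then
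$$\mathbb C^\star(\mathcal L)=\mathsf R^\star_L=\mathsf R^\star_{CH}.$$

Theorem 3 is proved in Appendix C. The ladder bound can also be tight without an ordering of the channels, when the optimal input distributions fit into one ladder.

**Corollary 4.** Let $\mathcal X=\mathcal X_1=\{0,1\}$ and $W=W_1(y_1|x,x_1,s)W_2(y|y_1,x_1)$. Suppose that, for some permutations $\pi$ of $\mathcal Y$ and $\pi_1$ of $\mathcal Y_1$,
$$W(\pi y,\pi_1y_1|1-x,1-x_1,s)=W(y,y_1|x,x_1,s)$$
for all values of the arguments. Then $\mathbb C(\mathcal L^{\mathcal Q})=\mathsf R_{CS}(\mathcal Q)$ and $\mathbb C^\star(\mathcal L)=\mathsf R^\star_{CS}$.

#### 2) Deterministic Code Capacity

**Corollary 5.** Let $\mathcal L$ have the form (1), with an ordered first hop that does not depend on $x_1$. Then either $\mathbb C(\mathcal L)=0$ or $\mathbb C(\mathcal L)=\mathsf R^\star_L$.

#### 3) Comparison with the Previous Bounds

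**Lemma 6.** If the AVRC is degraded on average, then $\mathsf R^\star_{DF}=\mathsf R^\star_1$ and $\mathsf R^\star_{CS}\le2\mathsf R^\star_{DF}$.

Corollaries 4 and 5 and Lemma 6 are proved in Appendix D. In the following examples, the relay is rewarded for guessing part of the sender's next input, in the spirit of [16].

**Example 1.** Let $\mathcal S=\{0,1\}$ and $X=(A,B,D,E)$, where the four components are binary strings of lengths $\ell$, $3\ell$, $3\ell$ and $\ell$. If $S=1$, the relay receives $(A,B,D)$. If $S=0$, it receives $A$, $B$, and

- (a) the first $\ell$ bits of $D$, in the first version of the channel;
- (b) $E$, in the second version.

In both versions, the length of $Y_1$ reveals $S$. The relay transmits $X_1=(G,Z)$, where the guess $G$ is a binary string of length $0$, $\ell$ or $3\ell$, and $Z\in\{0,1\}^{5\ell}$. The destination receives the first
$$\big(3-S+\mathbf 1\{G=A\}+2\cdot\mathbf 1\{G=B\}\big)\,\ell$$
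bits of $Z$. Both versions have the form (1). Version (a) is ordered, because the relay can truncate its observation at random.

Each quantity below lies between the listed value and that value plus 2.

| | $\mathsf R^\star_{DF}$ | $\mathsf R^\star_L$ | $\mathbb C$ and $\mathbb C^\star$ | $\mathsf R^\star_{CS}$ |
|---|---|---|---|---|
| (a) | $30\ell/9$ | $35\ell/9$ | $35\ell/9$ | $4\ell$ |
| (b) | $30\ell/9$ | $35\ell/9$ | $4\ell$ | $4\ell$ |

For $\ell\ge19$, version (a) shows that both bounds of [6] can be loose, and version (b) shows that the ordering cannot be removed from Theorem 3. Moreover, for every fixed $K$, version (a) has $\mathsf R_K^\star<\mathbb C^\star$ for all large $\ell$. Thus no fixed number of rungs suffices, even for a binary state.

**Example 2.** Let $X=(A,D)$, where $A\in\{0,1\}^{\ell}$ and $D\in\{0,1\}^{c\ell}$, and let $X_1\in\{0,1\}^\ell$. The relay receives $A$ if $S=0$, and $(A,D)$ if $S=1$. The destination receives $A$ if $S=0$ or $X_1=A$, and an erasure otherwise. This channel has the form (1), its first hop is ordered, and
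$$\mathsf R^\star_{DF}\le\frac\ell2+1,\qquad \mathbb C^\star(\mathcal L)\ge\Big(1-\frac1{4c}\Big)\ell .$$
Hence the gain over partial decode-forward can approach the factor of two allowed by Lemma 6.

Both examples are analyzed in Appendix E.

### C. Gaussian Relay Networks

Consider a sender, finitely many relays and a destination. Each receiving node $j$ observes the state $S\in\mathcal S$, with $\mathcal S$ finite, together with
$$Y_j=\sum_i h_{ji}(S)X_i+Z_j .$$
The gains are real. Given $S$, the noise variables are jointly Gaussian, with zero means and unit variances, and are independent of the inputs. The relays are strictly causal, and the sender observes nothing. Transmitter $i$ has average power at most $P_i>0$ on every transmitted sequence. We denote the arbitrarily varying network by $\mathcal G$ and the compound network by $\mathcal G^{\mathcal Q}$. In a random code, all nodes share $\Gamma$.

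A *route* is an ordered list of some of the relays, the others being silent. Number the nodes so that the sender is $0$, the route is $1,\dots,r$, and the destination is $r+1$. For a known $q$, the multilevel decode-forward rate [12], [13] with Gaussian inputs is
$$\mathsf R_G(q)=\sup\ \min_{j\in[1:r+1]}\ \sum_s\frac{q(s)}2\log\Big(1+\operatorname{Var}\Big(\sum_{i=0}^r h_{ji}(s)X_i\ \Big|\ X_j,\dots,X_r\Big)\Big).\tag{5}$$
The supremum is over routes and over zero-mean jointly Gaussian inputs with $\mathbb EX_i^2\le P_i$.

Call the network *degraded for $q$* if some route through all the relays has the following property. For every $s$ in the support of $q$ and every $j\in[1:r]$, the conditional law of $(Y_{j+1},\dots,Y_{r+1})$ given $(Y_j,X_0,\dots,X_r)$ and $S=s$ does not depend on $X_0,\dots,X_{j-1}$. Degraded networks with fixed, known gains are treated in [12], [17].

**Theorem 7.** Every such Gaussian network satisfies
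$$\mathbb C(\mathcal G^{\mathcal Q})\ge\min_{q\in\mathcal Q}\mathsf R_G(q),\qquad \mathbb C^\star(\mathcal G)\ge\min_{q\in\mathcal P(\mathcal S)}\mathsf R_G(q).$$
Each bound holds with equality if the network is degraded for every $q$ in the corresponding minimum.

Theorem 7 is proved in Appendix F. The route and the input covariance are optimized separately for each $q$, although the sender does not know $q$. The sender transmits a sum of independent layers of equal power, and all adaptation takes place at the other nodes. For one relay and a degraded channel, the random code capacity is
$$\min_q\max_{|\rho|\le1}\min\Big\{\mathbb E_q\tfrac12\log\big(1+(1-\rho^2)h_{10}^2P_0\big),\ \ \mathbb E_q\tfrac12\log\big(1+h_{20}^2P_0+h_{21}^2P_1+2\rho h_{20}h_{21}\sqrt{P_0P_1}\big)\Big\}.$$

## Appendix A: Proof of Lemma 1

### A. A Layered Code

We first put the construction of [12], [13] in a form that does not require knowledge of $q$. Fix a joint distribution of *layers* $U_1,\dots,U_{K+1}$ and a number $\eta>0$. Messages $m_1,\dots,m_L\in[1:2^{nR}]$ are sent in $L+K$ blocks of length $n$. Set $m_j=1$ for $j\notin[1:L]$.

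*Codebook Generation.* Different blocks have independent codebooks. In block $b$, for $l=1,\dots,K+1$ and every value of the index list, draw
$$\mathbf u_{l,b}(m_{b-K},\dots,m_{b-K+l-1})$$
letter by letter from $p(u_l|u^{l-1})$. The conditioning is on the lower-layer codewords indexed by the initial segments of the same list.

Thus $m_j$ is the last index of layer $l$ in block $j+K+1-l$. The lower layers of that block depend only on messages that precede $m_j$.

*Scores.* Suppose that a node observes the output $\mathbf z$ of a memoryless channel whose input is $U^{K+1}$. We use scores $\sigma_l(\mathbf u^{l-1},\mathbf u_l,\mathbf z)$ with two properties, both uniform in $q$.

1. For the true codewords, $\sigma_l\ge I(U_l;Z|U^{l-1})-\eta$, except with probability exponentially small in $n$.
2. If $\mathbf u_l$ is redrawn from $p(u_l|u^{l-1})$, independently of $\mathbf z$ given $\mathbf u^{l-1}$, then $\mathbb E[2^{n\sigma_l}|\mathbf u^{l-1},\mathbf z]\le(n+1)^{c}$ for a constant $c$.

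For finite alphabets, take $\sigma_l$ to be $I(U_l;Z|U^{l-1})$ evaluated at the joint type of its arguments. This score does not depend on the channel. Property 1 follows from Hoeffding's inequality and uniform continuity. Property 2 holds because each joint type has conditional probability at most $2^{-n\sigma_l}$, and there are polynomially many types.

*Decoding at Level $k\in[0:K]$.* The messages are decoded in order. For each candidate value of $m_j$, the node adds the scores of layer $l$ in block $j+K+1-l$, over $l\in[k+1:K+1]$. If exactly one candidate has a total above $R+\eta$, it selects that candidate. Otherwise, it selects 1.

This decision is made at the end of block $j+K-k$. At the start of block $b$, the node therefore has estimates of all $m_j$ with $j\le b-K+k-1$. It can compute layers $1,\dots,k$ of that block, and transmit any letterwise function of them.

*Analysis of Probability of Error.* Consider an ideal run, in which every node uses the true earlier messages in place of its estimates. The actual run agrees with it up to the first wrong decision, so it suffices to add the error probabilities of the ideal run. In that run, the channel inputs depend only on the true codewords.

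Suppose that a node decoding at level $k$ has
$$I(U^{K+1};Z|U^k)>R+(K+2)\eta.\tag{6}$$
The left side equals $\sum_{l>k}I(U_l;Z|U^{l-1})$. By Property 1, the true message passes the threshold except with exponentially small probability.

Given the true codewords and the outputs, the codewords tested for a wrong candidate are independent draws as in Property 2, one from each block. By Markov's inequality, that candidate passes with probability at most $(n+1)^{c(K+1)}2^{-n(R+\eta)}$. A union bound over the $2^{nR}$ candidates shows that the error probability is exponentially small.

### B. Ladder Lower Bound

Let $0<R<R'<\mathsf R_L(\mathcal Q)$. By (2), there is a ladder $p$ for which the sets
$$\mathcal O_k=\{V\in\mathcal V:\ F_k(p,q)>R'\text{ for all }q\in\mathcal Q(V)\},\qquad k\in[1:K],$$
cover $\mathcal V$. The complement of $\mathcal O_k$ is the image of the compact set $\{q\in\mathcal Q:F_k(p,q)\le R'\}$, so $\mathcal O_k$ is open in $\mathcal V$. By compactness, there is a $\delta>0$ such that every ball of radius $2\delta$ in $\mathcal V$ lies in some $\mathcal O_k$.

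Begin with a training block of length $n$, in which the sender and the relay cycle through all pairs $(x,x_1)$. The relay's empirical estimate of $V_q$ is within $\delta$ of $V_q$, except with exponentially small probability. The relay finds a nearest point of $\mathcal V$, and selects a rung $k$ such that $\mathcal O_k$ contains the $2\delta$-ball around that point. Outside the exceptional event, $V_q\in\mathcal O_k$.

Now run the layered code with $U_{K+1}=X$ and $\eta=(R'-R)/(K+2)$. The sender transmits layer $K+1$. The relay decodes at level $k$ and transmits layer $k$. The destination decodes at level $0$. Neither the sender nor the destination needs to know $k$.

The training block is independent of the rest of the run. Given $k$ with $V_q\in\mathcal O_k$,
$$I(U^{K+1};Y_1|U^k)=I(X;Y_1|U^k)>R',\qquad I(U^{K+1};Y)=I(X,U_k;Y)>R'.$$
Hence (6) holds at both nodes. The error probability, averaged over codebooks, is exponentially small, uniformly in $q\in\mathcal Q$.

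Let $N=n(L+K+1)$ be the total length. Choose an $N^{-2}$-net of $\mathcal Q$ in total variation, of size polynomial in $N$. Summing over the net shows that one codebook has vanishing error at all its points. The error probability of a fixed code is $N$-Lipschitz in $q$, so this codebook is reliable throughout $\mathcal Q$. Its rate, $RL/(L+K+1)$, approaches $R$ as $L$ grows. ∎

### C. Chain Upper Bound

Fix a random code of length $n$ with error probability at most $\varepsilon$, and a chain $V_1\preceq\dots\preceq V_K$ with degrading maps $\Lambda_1,\dots,\Lambda_{K-1}$. We run $K$ copies of the relay against one codeword $X^n=f_\Gamma(M)$.

At time $i$, copy $k$ transmits $U_{k,i}=f_{1,\Gamma,i}(Z_k^{i-1})$, where $Z_k^{i-1}$ is its past observation. Using fresh randomness at each step, draw
$$Z_{K,i}\sim V_K(\cdot|X_i,U_{K,i}),\qquad Z_{k,i}\sim\Lambda_k(\cdot|Z_{k+1,i},U_{k,i},U_{k+1,i}),\quad k=K-1,\dots,1.$$
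By downward induction, the law of $Z_{k,i}$, given $M$, $\Gamma$ and the past of all copies, is $V_k(\cdot|X_i,U_{k,i})$. Let $p$ be the average over $i$ of the law of $(U_{1,i},\dots,U_{K,i},X_i)$.

Fix $k$ and $q\in\mathcal Q(V_k)$. With further fresh randomness, draw $Y_i$ from the conditional law of $Y$ under $W_q$, given $(X,X_1,Y_1)=(X_i,U_{k,i},Z_{k,i})$. This does not change $p$. The variables $(M,\Gamma,X^n,U_k^n,Z_k^n,Y^n)$ have exactly the law of a run of the code over $W_q$. Fano's inequality gives $(1-\varepsilon)nR-1\le I(M;Y^n|\Gamma)$, and memorylessness gives
$$I(M;Y^n|\Gamma)\le\sum_iI(X_i,U_{k,i};Y_i).\tag{7}$$

For the second bound, reveal the observations of copies $1,\dots,k$. Put $H_i=(\Gamma,Y^{i-1},Z_1^{i-1},\dots,Z_k^{i-1})$, which determines $U_{1,i},\dots,U_{k,i}$. Then
$$\begin{aligned}
I(M;Y^n|\Gamma)&\le\sum_iI(M;Y_i,Z_{1,i},\dots,Z_{k,i}|H_i)\\
&\overset{(a)}=\sum_iI(M;Y_i,Z_{k,i}|H_i)\\
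&\overset{(b)}\le\sum_iI(X_i;Y_i,Z_{k,i}|U_{1,i},\dots,U_{k,i}).
\end{aligned}\tag{8}$$
Step (a) holds because $Z_{1,i},\dots,Z_{k-1,i}$ are generated from $(H_i,Z_{k,i})$ and fresh randomness. Step (b) holds because conditioning reduces entropy, and the law of $(Y_i,Z_{k,i})$ given $(M,H_i)$ is $W_q(\cdot,\cdot|X_i,U_{k,i})$.

The summands on the right of (7) and (8) are concave in the joint input distribution. Hence $(1-\varepsilon)R-1/n\le\bar F_k(p,q)$, with the same $p$ for all $k$ and all $q\in\mathcal Q(V_k)$. Maximizing over $p$, letting $n\to\infty$ and $\varepsilon\to0$, and taking the infimum over chains gives (3). ∎

## Appendix B: Proof of Theorem 2

The quantity $I(X;Y_1|U^k)$ is constant on $\mathcal Q(V)$. It is at most $I(X;Y,Y_1|U^k)$, with equality at the distribution supplied by Definition 1. Therefore,
$$\min_{q\in\mathcal Q(V)}\bar F_k(p,q)=\min_{q\in\mathcal Q(V)}F_k(p,q).\tag{9}$$
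If $\mathcal V$ is finite, the right side of (4) is thus at least $\mathsf R_{CH}$. It is also at most $\mathsf R_L$, so Lemma 1 proves (4).

In general, fix $\varepsilon>0$. The term $I(X;Y_1|U^k)$ is an average of mutual informations on the fixed alphabet $\mathcal X\times\mathcal Y_1$, and $I(X,U_k;Y)$ also involves fixed alphabets. Hence there is a $\delta>0$, independent of $K$, $k$ and $p$, such that $|F_k(p,q)-F_k(p,q')|\le\varepsilon$ whenever $\|q-q'\|<\delta$.

For $V\in\mathcal V$, the set of $q'\in\mathcal Q$ at distance at least $\delta$ from $\mathcal Q(V)$ is compact, and its image does not contain $V$. Let $\mathcal N(V)$ be the complement of this image in $\mathcal V$. It is an open neighborhood of $V$. Finitely many such neighborhoods cover $\mathcal V$, and we arrange their centers in a chain $V_1\preceq\dots\preceq V_K$.

Let $p$ attain the maximum in (3) for this chain. By (9), $F_k(p,q)\ge\mathsf R_{CH}$ for all $q\in\mathcal Q(V_k)$. Any $V\in\mathcal V$ lies in some $\mathcal N(V_k)$, and then $F_k(p,q')\ge\mathsf R_{CH}-\varepsilon$ for all $q'\in\mathcal Q(V)$. Thus $\mathsf R_L\ge\mathsf R_{CH}-\varepsilon$, and Lemma 1 completes the proof. ∎

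## Appendix C: Proof of Theorem 3

The jammer may use i.i.d. states, so the upper bound follows from Lemma 1. Given the lower bound, the equality follows from Theorem 2.

For the lower bound, the in-block permutations of [6] do not suffice, because the jammer could change its behavior after the relay has chosen a rung. Instead, we interleave many copies of the code at a random time scale. The estimate below is an entropy form of the local repetition lemma of [15].

Let $0<R<\mathsf R_L^\star$ and $0<\varepsilon<1/6$. By Lemma 1, for large $N$ there is a code of length $N$ and rate $R$ with error at most $\varepsilon$ for every i.i.d. state distribution. Consider a *frame* of $N^J$ channel uses, indexed by $[1:N]^J$ in lexicographic order.

Using common randomness, select $j\in[1:J]$ uniformly. For each $a\in[1:N]^{j-1}$ and $i\in[1:N]$, select an independent uniform permutation $\pi_{a,i}$ of $[1:N]^{J-j}$. For each $a$ and each $c\in[1:N]^{J-j}$, run one copy of the code, whose $i$th channel use is at time $(a,i,\pi_{a,i}(c))$. These times increase with $i$, so the relay remains strictly causal. The $N^{J-1}$ copies fill the frame. Shift the message of each copy by an independent shared uniform number modulo $2^{NR}$, so that it is uniform.

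Fix the state sequence. Let $T=(T_1,\dots,T_J)$ be a uniform time in the frame, and let $S=s_T$. Write $q_a$ and $q_{a,i}$ for the laws of $S$ given $T^{j-1}=a$ and given $T^j=(a,i)$, respectively. Given $j$, the states met by copy $(a,c)$ are independent, with laws $q_{a,1},\dots,q_{a,N}$. Moreover,
$$D\Big(\prod_{i=1}^Nq_{a,i}\,\Big\|\,q_a^{N}\Big)=N\,I(S;T_j|T^{j-1}=a).$$
By the chain rule, the average of this divergence over $j$ and $a$ is at most $N\log|\mathcal S|/J$. By the inequalities of Pinsker and Jensen, the expected fraction of wrongly decoded copies is at most
$$\varepsilon+\sqrt{\frac{N\log|\mathcal S|}{2J}}.$$
Fix $J$ so that this is at most $2\varepsilon$.

Use many frames, with independent common randomness. For every fixed state sequence and fixed messages, Hoeffding's inequality shows that the overall fraction of wrong copies exceeds $3\varepsilon$ with uniformly vanishing probability.

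Finally, treat the messages of the copies as symbols of an outer code over an alphabet of size $2^{NR}$, with relative distance above $6\varepsilon$. This code corrects the wrong copies. By the Gilbert–Varshamov bound, it can be chosen so that the overall rate is at least $(1-6\varepsilon)R-1/N$. Taking $\varepsilon$ small and $N$ large proves the lower bound. ∎

## Appendix D: Proofs of Corollaries 4 and 5 and Lemma 6

### A. Corollary 4

Each $W_q$ is degraded and is determined by $V_q$. Both cutset terms are concave in $p(x,x_1)$ and invariant under complementing the two inputs. Hence, for each $q$, their minimum is maximized by a uniform $X$ and an $X_1$ obtained from $X$ through a binary symmetric channel, with some crossover probability in $[0,1]$.

Take a fine grid $\alpha_1,\dots,\alpha_K$ in $[0,1]$, listed so that $|1-2\alpha_k|$ is nondecreasing. There is a cascade $X\to U_K\to\dots\to U_1$ of binary symmetric channels in which $U_k$ differs from $X$ with probability $\alpha_k$. For this ladder, $I(X;Y_1|U^k)=I(X;Y_1|U_k)$. By uniform continuity, $\mathsf R_L\ge\mathsf R_{CS}$. Lemma 1 and Theorem 3 now give the result. ∎

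### B. Corollary 5

Suppose that $\mathbb C(\mathcal L)>0$. By [6, Lemma 8], there is then no conditional pmf $J(s|x)$ for which $\sum_sW(y,y_1|x,x_1,s)J(s|\tilde x)$ is symmetric in $(x,\tilde x)$ for all $y,y_1,x_1$. A symmetrizing distribution for $W_1$, combined with a constant $s_2$, would give such a $J$. Thus $W_1$ is non-symmetrizable, and its deterministic code capacity is positive [5, Theorem 1].

Consequently, there is a rate $R_0>0$ at which deterministic codes can reach the relay, and at which deterministic codes can reach the destination. We apply Ahlswede's elimination technique [4].

Take a random code of length $n$ and error at most $\varepsilon$. Let $\nu=\lceil\sqrt n\rceil$, and sample $2^{\nu R_0}$ codes from it independently. By Hoeffding's inequality and a union bound over $\mathcal S^n$, for large $n$ some sample has average error at most $2\varepsilon$ for every $s^n$.

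Make the index of the sampled code part of the message. Send it to the relay in $\nu$ channel uses and to the destination in another $\nu$, and then run the indexed code. The added error and the loss in rate both vanish. Hence $\mathbb C=\mathbb C^\star$, and Theorem 3 applies. ∎

### C. Lemma 6

Taking $U=X$ gives $\mathsf R^\star_{DF}\ge\mathsf R_1^\star$. Conversely, for every $q$,
$$I_q(U,X_1;Y)+I_q(X;Y|X_1,U)=I_q(X,X_1;Y),$$
$$I_q(U;Y_1|X_1)+I_q(X;Y|X_1,U)\le I_q(X;Y,Y_1|X_1).$$
Together with (9), these give $\mathsf R^\star_{DF}\le\mathsf R^\star_1$.

By Definition 1, $\mathsf R_{CS}^\star$ is at most both $\min_q\max_pI_q(X,X_1;Y)$ and $\min_q\max_pI_q(X;Y_1|X_1)$. Each mutual information is convex in $q$ and concave in $p$. By the minimax theorem, each has an input distribution that makes it at least $\mathsf R_{CS}^\star$ for all $q$. The equal mixture of these two distributions makes both at least $\mathsf R_{CS}^\star/2$. ∎

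## Appendix E: Analysis of the Examples

Let $\lambda=q(1)$. In both examples, $Y_1$ reveals $S$ and is a function of $(X,S)$. Hence $I(X;Y_1|U^k)=H(Y_1|U^k,S)$.

### A. Example 1

*Upper bounds.* For a ladder with $U_k=(G_k,Z_k)$, let $\alpha_k=\Pr(G_k=A)$ and $\beta_k=\Pr(G_k=B)$, so that $\alpha_k+\beta_k\le1$. The output $Y$ has four possible lengths, so $H(Y)$ is at most its expected length plus 2. Fano's inequality gives
$$H(A|G_i)\le1+(1-\alpha_i)\ell,\qquad H(B|G_j)\le1+3(1-\beta_j)\ell.$$
Consequently, in either version, $F_k(p,q)\ge\rho\ell+2$ implies
$$\rho\le3-\lambda+\alpha_k+2\beta_k,\qquad \rho\le5+2\lambda-\alpha_i-3\beta_j\quad\text{for all }i,j\le k.\tag{10}$$
For $K=1$, adding twice the first inequality to the second gives $3\rho\le12$. Hence $\mathsf R_{CS}^\star\le4\ell+2$.

Now suppose that rung $a$ satisfies (10) at $\lambda=0$, and rung $b$ satisfies it at $\lambda=1$.

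If $b\le a$, then $\rho\le2+\alpha_b+2\beta_b$ and $\rho\le5-\alpha_b-3\beta_b$, which give $\rho\le10/3$. In particular, $\mathsf R^\star_1\le10\ell/3+2$.

If $a<b$, then
$$\rho\le3+\alpha_a+2\beta_a,\quad \rho\le5-\alpha_a-3\beta_a,\quad \rho\le3+\beta_b,\quad \rho\le7-\alpha_a-3\beta_b.\tag{11}$$
Adding these with weights $3,2,3,1$ gives $9\rho\le35$. Hence $\mathsf R_L^\star\le35\ell/9+2$.

*Lower bounds.* Let $X$, $Z$ and $T\in[0,1]$ be independent and uniform, and let the guesses be functions of $(X,T)$. Then $I(X,U_k;Y)\ge I(Z;Y)$, which is the expected length of $Y$.

First, take $G=B$ if $T\le\beta$, and $G=A$ otherwise. The two terms of $F_1$ are at least $(4-\lambda+\beta)\ell$ and $(4+2\lambda-2\beta)\ell$. The choice $\beta=\lambda$ gives $\mathsf R^\star_{CS}\ge4\ell$. The choice $\beta=1/3$ gives $\mathsf R^\star_1\ge10\ell/3$, and $\mathsf R^\star_{DF}=\mathsf R^\star_1$ by Lemma 6.

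Next, index the rungs by an increasing grid of values $\beta\in[2/9,8/9]$, all with the same $Z$. On rung $\beta$, the guess is $B$ if $T\le\beta$, is $A$ if $T>\max\{\beta,5/9\}$, and is empty otherwise. The rungs up to $\beta$ are determined by $T$, $Z$, the value of $B$ when $T\le\beta$, and the value of $A$ when $T>5/9$. Therefore,
$$F_k(p,q)\ge\ell\cdot\min\Big\{3-\lambda+2\beta+\min\{\tfrac49,1-\beta\},\ \ 5+2\lambda-\tfrac49-3\beta\Big\}.$$
At $\beta=(2+6\lambda)/9$, the two terms are $\min\{35+3\lambda,\,38-3\lambda\}/9$ and $35/9$. Refining the grid gives $\mathsf R_L^\star\ge35\ell/9$.

*Capacity of version (a).* The relay can forward $A$ without error in the first bits of $Z$, so $\mathbb C>0$. Theorem 3 and Corollary 5 give $\mathbb C=\mathbb C^\star=\mathsf R_L^\star$.

*Capacity of version (b).* The sender places message bits in $(A_i,B_i)$, and sets $E_i=A_{i+1}$ and $D_i=B_{i+1}$. The relay uses whichever of $E_i,D_i$ it receives as its next guess. For $i\ge2$, the output $Y_i$ then has $(4+s_{i-1}-s_i)\ell$ bits.

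From time 3 onward, the relay fills $Z$ with its oldest undelivered message bits, padded with zeros. It knows the past states, so it knows which bits were delivered. The outputs at times $3,\dots,i$ contain $(4(i-2)+s_2-s_i)\ell$ bits. This never exceeds the $4(i-1)\ell$ bits received by the relay before time $i$, so no padding is delivered. Thus rates approaching $4\ell$ are achieved without error, and $4\ell\le\mathbb C\le\mathbb C^\star\le\mathsf R_{CS}^\star$.

*Number of rungs.* Fix $K$, and suppose that $\mathsf R^\star_K\ge35\ell/9$ for infinitely many $\ell$. Take ladders within 1 of the supremum, and pass to a subsequence along which all $\alpha_k,\beta_k$ converge. In the limit, for every $\lambda$, some rung satisfies (10) with $\rho=35/9$.

One rung $a$ does so for a sequence of positive values of $\lambda$ tending to zero. It therefore satisfies (10) at $\lambda=0$, and the first inequality is strict. Let $b$ be a rung for $\lambda=1$. The case $b\le a$ is excluded as before, and (11) now gives $9\rho<35$, a contradiction. ∎

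### B. Example 2

For one rung, let $t=\Pr(X_1=A)$. At $\lambda=0$, we have $I(X;Y_1|X_1)\le1+(1-t)\ell$. At $\lambda=1$, we have $H(Y)\le1+t\ell$. By Lemma 6, $\mathsf R^\star_{DF}\le\ell/2+1$.

For the ladder, let $X$ and $T\in[0,1]$ be independent and uniform, and index the rungs by an increasing grid of values $t\in[0,1]$. Rung $t$ equals $A$ if $T\le t$, and the zero string otherwise. The erasure probability is at most $\lambda(1-t)$, so
$$I(X,U_k;Y)\ge I(A;Y)\ge(1-\lambda(1-t))\ell,\qquad I(X;Y_1|U^k)\ge(1-t+c\lambda)\ell.$$
At $t=\min\{1,c\lambda\}$, both are at least $(1-\frac1{4c})\ell$. Refining the grid and applying Theorem 3 completes the analysis. ∎

## Appendix F: Proof of Theorem 7

### A. Achievability Proof

Let $0<R<R'<\min_{q\in\mathcal Q}\mathsf R_G(q)$. For each $q$, choose a route and an input covariance $\Sigma$ for which all terms of (5) exceed $R'$ by a positive margin that does not depend on $q$.

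Conditional variances are homogeneous in $\Sigma$ and monotone in the positive semidefinite order. We may therefore assume that $\Sigma_{00}=P_0$, and then replace $\Sigma$ by $(1-2\delta)\Sigma+\delta\operatorname{diag}(P_0,\dots,P_r)$. Each term of (5) falls by at most $-\frac12\log(1-2\delta)$. For one sufficiently small $\delta$, common to all $q$, the terms still exceed $R'$. Now $\Sigma$ is positive definite, all power constraints are strict, and the sender's power is $P=(1-\delta)P_0$.

By the Cholesky decomposition, we can write
$$X_i=\sum_{l=i}^ra_{il}\,\xi_l,\qquad a_{ii}\ne0,$$
where $\xi_0,\dots,\xi_r$ are independent standard Gaussians, with signs chosen so that every $a_{0l}\ge0$. Set $a_{il}=0$ for $l<i$. The conditional variance in (5) is
$$\sum_{l<j}\Big(\sum_ih_{ji}(s)a_{il}\Big)^2,\tag{12}$$
which is continuous in the coefficients. After a small change in the sender's coefficients, the numbers $a_{0l}^2/P$ are positive rationals with sum 1, and all terms of (5) still exceed $R'$.

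Call a route with such coefficients a *plan*. The terms of a plan exceed $R'$ on a neighborhood of its $q$, so finitely many plans cover $\mathcal Q$. Let $K+1$ be a common denominator for all their rationals. Take independent standard Gaussian layers $U_1,\dots,U_{K+1}$, and let the sender transmit
$$X_0=\sqrt{\frac P{K+1}}\,(U_1+\dots+U_{K+1}).\tag{13}$$

For a given plan, put $n_l=(K+1)a_{0l}^2/P$. Split the layers, starting from $U_1$, into consecutive groups of sizes $n_r,n_{r-1},\dots,n_0$. Let $\xi_l$ be the sum of group $l$, divided by $\sqrt{n_l}$. Then (13) equals $\sum_la_{0l}\xi_l$. Thus the same transmitted signal realizes every plan.

In a silent training block, all receiving nodes observe the same states. They select a common plan from the type of these states, using the covering argument of Appendix A. Except with exponentially small probability, all terms of the selected plan exceed $R'$ at the actual $q$.

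Now run the layered code. Relay $j$ of the route decodes at level $k_j=n_r+\dots+n_j\le K$ and transmits $\sum_{l\ge j}a_{jl}\xi_l$, which is a function of $U^{k_j}$. The destination decodes at level $k_{r+1}=0$. By (12), $I(U^{K+1};Y_j,S|U^{k_j})$ is the $j$th term of (5). Hence (6) holds with $\eta=(R'-R)/(K+2)$.

Each decoding node uses the scores
$$\sigma_l=\frac1n\sum_{i=1}^n\log\frac{\phi(y_i|u^l_i,s_i)}{\phi(y_i|u_i^{l-1},s_i)},$$
where $u_i^l$ denotes the first $l$ layers at time $i$, and $\phi$ is the conditional Gaussian density of that node's output under the plan. These scores do not depend on $q$. Property 2 of Appendix A holds with $c=0$. Given the state, each summand is a constant plus a quadratic form in Gaussian variables, and so has a finite moment generating function near zero. There are finitely many states and plans, so Chernoff's bound gives Property 1 uniformly in $q$.

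A node whose block would violate its power constraint transmits zeros instead. In the ideal run, this has exponentially small probability, and we count it as an error. The error analysis and the net argument of Appendix A now prove the compound bound.

The interleaving argument of Appendix C uses only memorylessness and the finiteness of $\mathcal S$. It preserves causality at every relay, and it preserves the power constraints because each copy satisfies them. This proves the random code bound.

### B. Converse Proof

Let the states be i.i.d. according to a $q$ for which the network is degraded, and number the nodes along the corresponding route. The proof of the cutset bound [18, Chapters 18 and 19] is unaffected by conditioning on $\Gamma$. It gives
$$R\le\sup\ \min_{j\in[1:r+1]}I(X_0,\dots,X_{j-1};Y_j,\dots,Y_{r+1}|X_j,\dots,X_r,S),$$
where the supremum is over inputs that are independent of $S$ and satisfy the power constraints.

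By degradedness, $Y_{j+1},\dots,Y_{r+1}$ can be removed from the $j$th term. For a given covariance, jointly Gaussian inputs maximize the conditional differential entropy of $Y_j$ given $(X_j,\dots,X_r,S)$. Hence $R\le\mathsf R_G(q)$. Minimizing over $q$ proves both equalities. ∎
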